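# A NECESSARY AND SUFFICIENT CONDITION FOR THE SOLVABILITY OF NONLINEAR SYSTEMS OF VARIATIONAL INCLUSIONS IN LEBESGUE–BOCHNER SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<\infty$. We study finite systems of variational inclusions in spaces $L_p(\mu;X_i)$, where the $X_i$ are separable Banach spaces and the coupling is the sum of a superposition operator of linear growth and a compact mapping. For nonatomic $\mu$, we prove that the system has approximate solutions for all $m$-accretive operators with bounded domains if and only if the superposition part is block triangular, with diagonal blocks that are accretive for weighted $\ell_p$-norms. The coupling need not be linear, differentiable or Lipschitzian. The same condition characterizes exact solvability if the $X_i$ are uniformly convex and the compact part is absent. For real-valued functions and $p\ne2$, we settle every $\sigma$-finite measure: the atoms impose no condition at all. The reason is that the closed domain of an $m$-accretive operator is stable under pointwise medians. In particular, in $\ell_p$ with $p\ne2$, every system with bounded domains and a continuous coupling has a solution.

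**Keywords.** General system of variational inclusions; Accretive operator; Superposition operator; Nonexpansive retract; Median; Banach space.

## 1. Introduction

Let $E$ be a real Banach space, let $B_1,B_2$ be $m$-accretive operators in $E$, and let $A_1,A_2$ be single-valued mappings. Given $\zeta_1,\zeta_2>0$, the general system of variational inclusions (GSVI) asks for $(x^*,y^*)$ with

$$
\begin{cases}0\in\zeta_1(A_1y^*+B_1x^*)+x^*-y^*,\\ 0\in\zeta_2(A_2x^*+B_2y^*)+y^*-x^*.\end{cases}\tag{1.1}
$$

Ceng, Postolache and Yao [2] treated (1.1) as a fixed point problem for $G=J^{B_1}_{\zeta_1}(I-\zeta_1A_1)J^{B_2}_{\zeta_2}(I-\zeta_2A_2)$. Recently, Ceng, Naraghirad, Wen and Yao [1] obtained a strongly convergent implicit method for (1.1), with further constraints, in uniformly convex and $q$-uniformly smooth spaces. They assume that a solution exists, that $A_i$ is $\sigma_i$-inverse-strongly accretive of order $q$, and that

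$$0<\zeta_i<(\sigma_iq/\kappa_q)^{1/(q-1)},\qquad i=1,2,\tag{1.2}$$

where $\kappa_q$ is the smoothness coefficient. These hypotheses make $G$ nonexpansive. However, the $\zeta_i$ are data of (1.1), so (1.2) restricts the problem itself. It is natural to ask what solvability really requires.

We consider this question for the system

$$0\in B_iu_i+F_i(u_1,\dots,u_m),\qquad i=1,\dots,m,\tag{1.3}$$

where $B_i$ acts in a Banach space $E_i$. Call $B=(B_1,\dots,B_m)$ *admissible* if each $B_i$ is $m$-accretive with bounded domain. Call (1.3) *approximately solvable* if

$$\inf\Big\{\sum_i\|z_i+F_i(u)\|:\ u_i\in D(B_i),\ z_i\in B_iu_i\Big\}=0.$$

In finite dimensions, Brouwer's theorem solves (1.3) for every continuous $F$ and every admissible $B$. Which couplings $F$ retain this property in infinite dimensions?

Sufficient conditions are well known. One can use compactness, or the perturbation theory of accretive operators [6, 7], possibly after weighting the equations as Rosen [5] did for concave games. See [3, 4] for recent sufficient conditions for splitting methods in Hilbert spaces. The converse results closest to our question concern uniqueness or stability for linear couplings. They include the $P_0$-matrix theorem of Sandberg and Willson [8], the duality theorem for diagonal stability [9], and the exactness of scalings in robust control [10]. On the side of existence, Lin and Sternfeld [11] constructed, on every noncompact closed convex set, some Lipschitzian self-mapping without approximate fixed points. Their theorem does not allow the coupling to be prescribed.

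In this paper, we answer the question in $E_i=L_p(\mu;X_i)$ for each individual coupling of the form "superposition plus compact". If $\mu$ is nonatomic, approximate solvability for all admissible $B$ is equivalent to a pointwise inequality, which we call triangular accretivity (Theorem 3.5). Thus, for these couplings, weighting the equations and solving them in succession is the only general mechanism of existence.

Atoms behave differently. For $p\ne2$, we show that a bounded domain of an $m$-accretive operator in $L_p(\mu)$ is almost order bounded, and hence relatively compact in $\ell_p$ (Theorem 3.7). This extends the classification to all $\sigma$-finite measures in the real-valued case (Theorem 3.8). It also removes every hypothesis on the coupling except continuity in $\ell_p$ (Corollary 3.9).

The second part uses the ideas of Beauzamy and Maurey [14] on minimal points, and the description of contractive sets by two-coordinate inequalities due to Davis and Enflo [12]; see also [13]. We prove the version that we need.

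## 2. Preliminaries

All spaces are real, and $p\in(1,\infty)$ is fixed. For a Banach space $X$, let
$$J_p(x)=\{j\in X^*:\langle x,j\rangle=\|x\|^p,\ \|j\|=\|x\|^{p-1}\},$$
and put

$$[x,z]=\inf_{t>0}\frac{\|x+tz\|^p-\|x\|^p}{pt}=\max_{j\in J_p(x)}\langle z,j\rangle .$$

This bracket is jointly upper semicontinuous and is Lipschitzian in $z$. Also $[0,z]=0$, $[-z,z]=-\|z\|^p$, and $[tx,z]=t^{p-1}[x,z]$ for $t>0$.

An operator $B$ is *accretive* if $\|x-y\|\le\|x-y+\lambda(u-v)\|$ for all $u\in Bx$, $v\in By$ and $\lambda>0$. It is *$m$-accretive* if, moreover, $I+\lambda B$ is onto for all $\lambda>0$. Equivalently, each resolvent $J^B_\lambda=(I+\lambda B)^{-1}$ is everywhere defined, single-valued and nonexpansive. In that case $J_\lambda^Bx\to x$ as $\lambda\downarrow0$, for each $x\in\overline{D(B)}$.

**Lemma 2.1.** (see [6, 7]). *If $B$ is $m$-accretive in a Banach space $Z$ and $A:Z\to Z$ is continuous and accretive, then $A+B$ is $m$-accretive.*

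**Lemma 2.2.** *An $m$-accretive operator with bounded domain in a uniformly convex space has a zero.*

This follows by applying the Browder–Göhde–Kirk theorem [16] to a resolvent on the closed convex hull of the domain.

**Lemma 2.3.** (see [11]). *If $D$ is a noncompact closed convex subset of a Banach space, there is a Lipschitzian $T:D\to D$ with $\inf_{v\in D}\|v-Tv\|>0$.*

**Lemma 2.4.** (see [17]). *If all principal minors of a real matrix $W$ are positive, there is $c>0$ such that $\max_iw_i(Ww)_i\ge c|w|^2$ for every vector $w$.*

**Lemma 2.5.** (see [18, Theorem 18.8]). *A closed convex subset of $\mathbf R^n$ with nonempty interior is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique.*

**Lemma 2.6.** *Let $V:Y\to Z$ and $P:Z\to Y$ be bounded linear operators between Banach spaces, with $PV=I$ and $\|V\|\|P\|\le1$. Let $b\in Z$, and let $\beta$ be $m$-accretive in $Y$. Then*
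$$B(b+Vt)=\{z\in Z:Pz\in\beta t\},\qquad t\in D(\beta),$$
*defines an $m$-accretive operator in $Z$.*

*Proof.* The inclusion $w\in u+\lambda Bu$ holds exactly when $u=b+VJ^\beta_\lambda P(w-b)$. This formula is nonexpansive in $w$. □

A set $C\subset L_p(\mu)$ is *almost order bounded* if for every $\varepsilon>0$ there is $0\le g\in L_p(\mu)$ with $\|(|u|-g)^+\|\le\varepsilon$ for all $u\in C$. If $\mu$ is purely atomic, order intervals are compact, so such sets are relatively compact. The next lemma is a standard disjointification, followed by a finite form of Rosenthal's lemma [21].

**Lemma 2.7.** *Let $C\subset L_p(\mu)$ be bounded but not almost order bounded. There is $\delta>0$ such that, for every $N$, there are $u^1,\dots,u^N\in C$ and disjoint measurable sets $\Delta_1,\dots,\Delta_N$ with*

$$\|u^n1_{\Delta_n}\|\ge\delta,\qquad\sum_{k\ne n}\|u^k1_{\Delta_n}\|^p\le(\delta/2)^p\qquad(1\le n\le N).$$

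*Proof.* For some $\delta>0$ we can choose $u^n\in C$ inductively so that $\|(|u^n|-g_n)^+\|>2\delta$, where $g_n=4^n\sum_{k<n}|u^k|$. Put
$$v=\sum_k2^{-k}|u^k|,\qquad\Delta_n=\{|u^n|>g_n+2^{-n}v\}.$$
If $n<l$, then $|u^l|\le2^lv\le2^{n+l}|u^n|\le g_l$ on $\Delta_n$. Hence the $\Delta_n$ are disjoint. For large $n$ we have $\|u^n1_{\Delta_n}\|\ge2\delta-2^{-n}\|v\|\ge\delta$.

Take $L$ such indices, and let $R=\sup_C\|u\|$. The sum of $\|u^k1_{\Delta_n}\|^p$ over their ordered pairs $k\neq n$ is at most $LR^p$. By averaging, some $N$ of the indices give a sum of at most $N^2R^p/(L-1)$. It suffices to take $L$ large. □

## 3. Main Results

In this section, $(\Omega,\mu)$ is a $\sigma$-finite measure space with nonatomic part $\Omega_0$, and $X_1,\dots,X_m$ are separable Banach spaces. We write $X=\prod_iX_i$, $E_i=L_p(\mu;X_i)$ and $E=\prod_iE_i$. The mapping $f=(f_i):\Omega\times X\to X$ is measurable in $\omega$, continuous in $x$, and satisfies
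$$\|f(\omega,x)\|\le\gamma(\omega)+c\|x\|$$
for some $\gamma\in L_p(\mu)$ and $c\ge0$. Its superposition operator $N_f(u)=f(\cdot,u(\cdot))$ is then continuous on $E$. The coupling in (1.3) is

$$F=N_f+K,\qquad K:E\to E\ \text{continuous}.$$

**Definition 3.1.** We call $f$ *triangularly accretive* on $\Omega'\subset\Omega$ if there are an ordered partition $I_1,\dots,I_r$ of $\{1,\dots,m\}$ and constants $d_1,\dots,d_m>0$ with the following property. For almost every $\omega\in\Omega'$ and every $l$,

$$\sum_{i\in I_l}d_i\,[x_i-y_i,\ f_i(\omega,x)-f_i(\omega,y)]\ge0\tag{3.1}$$

whenever $x,y\in X$ agree in the coordinates $I_1\cup\dots\cup I_{l-1}$.

Condition (3.1) forces $f_i$, for $i\in I_l$, to be independent of the later blocks. Indeed, let $x,y$ agree on $I_1\cup\dots\cup I_l$, and put $z=f_i(\omega,x)-f_i(\omega,y)$. Replace $x_i$ by $x_i-tz$ in (3.1), divide by $t^{p-1}$, and let $t\downarrow0$. This gives $[-z,z]\ge0$, so $z=0$.

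**Lemma 3.2.** *Let $f$ be triangularly accretive on $\Omega$, let $B$ be admissible, and put $C=\prod_i\overline{\mathrm{conv}}\,D(B_i)$. If $K(C)$ is relatively compact, then*

$$0\in B_iu_i+\varepsilon u_i+F_i(u),\qquad i=1,\dots,m,\tag{3.2}$$

*has a solution for every $\varepsilon>0$. If $K=0$ and the $X_i$ are uniformly convex, then (1.3) has a solution.*

*Proof.* Give $Z_l=\prod_{i\in I_l}E_i$ the norm $(\sum_{i\in I_l}d_i\|u_i\|^p)^{1/p}$. The operator $\mathcal B_l=\prod_{i\in I_l}B_i$ is $m$-accretive in $Z_l$. Fix values $a$ for the earlier blocks, and let $\Phi_l(a,\cdot):Z_l\to Z_l$ be the $l$-th block of $N_f$. By (3.1) and the definition of the bracket, the inequality defining accretivity of $\Phi_l(a,\cdot)$ holds pointwise, and hence in $Z_l$. By Lemma 2.1, $\mathcal B_l+\Phi_l(a,\cdot)$ is $m$-accretive.

Consequently, $w\in\mathcal B_lv+\Phi_l(a,v)+\varepsilon v$ has a unique solution $v$. If $v'$ is the solution for the data $(a',w')$, then

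$$\varepsilon\|v-v'\|\le\|w-w'\|+\|\Phi_l(a,v)-\Phi_l(a',v)\|.$$

Solving the blocks in order, we see that $R_\varepsilon=(B+N_f+\varepsilon I)^{-1}$ is a continuous mapping of $E$ into $C$. Schauder's theorem gives a fixed point of $u\mapsto R_\varepsilon(-Ku)$ in $C$, and this point solves (3.2).

If the $X_i$ are uniformly convex, so is each $Z_l$ [19]. When $K=0$, we apply Lemma 2.2 to the blocks in order. □

For the converse, we first treat a linear model in $Y=L_p[0,1]$.

**Lemma 3.3.** *Let $N$ be a real square matrix, indexed by $S$, all of whose row sums are negative. There are a nonempty $R\subset S$, constants $\rho\ge1$ and $c_0>0$, and $m$-accretive operators $\beta_i$ in $Y$ $(i\in R)$, with domains in $\{v:|v|\le\rho\}$, such that*

$$\sum_{i\in R}\Big\|z_i+\sum_{l\in R}N_{il}v_l\Big\|\ge c_0\quad\text{whenever }z_i\in\beta_iv_i\ \ (i\in R).$$

*Proof.* Some sum of $N$ and a positive diagonal matrix is singular. Expanding its determinant shows that $N$ has a negative principal minor. Let $R$ be minimal with $\det N_{RR}<0$. For small $\tau>0$, the matrix $W=N_{RR}+\tau I$ has negative determinant, and all its proper principal minors are positive.

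Write $R=\{1\}\cup R'$, where $R'$ may be empty. Put $W'=W_{R'R'}$ and $\ell=-(W')^{-1}W_{R'1}$. Then

$$W_{11}+W_{1R'}\ell=\det W/\det W'=:-\sigma<0.$$

Choose $\rho\ge1$ with $\rho\ge|\ell_i|$ for all $i\in R'$. Let $\nu_a$ be the operator in $Y$ given pointwise by the normal cone of $[-a,a]$. It is $m$-accretive, since its resolvents are truncations.

The set $D=\{v\in Y:|v|\le1\}$ is not compact. Let $T:D\to D$ be given by Lemma 2.3, and let $\Pi$ be the truncation onto $D$. Choose $\eta>0$ so that $\eta(I-T\Pi)$ is $\sigma$-Lipschitzian, and define

$$\beta_1=(\tau+\sigma)I+\eta(I-T\Pi)+\nu_1,\qquad\beta_i=\tau I+\nu_\rho\quad(i\in R').$$

These operators are $m$-accretive by Lemma 2.1.

Let $z_i\in\beta_iv_i$, with normal-cone part $n_i$. Put $e=z+N_{RR}v$ and $w=v_{R'}-\ell v_1$. Then

$$e_{R'}=W'w+n_{R'},\qquad e_1=W_{1R'}w+\eta(v_1-Tv_1)+n_1.$$

Since $|\ell_iv_1|\le\rho$, we have $n_iw_i\ge0$ almost everywhere. Lemma 2.4 therefore gives $c|w|\le|e_{R'}|$ almost everywhere. Since $|Tv_1|\le1$, we also have $n_1(v_1-Tv_1)\ge0$. Hence

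$$\eta|v_1-Tv_1|\le|e_1|+c^{-1}|W_{1R'}|\,|e_{R'}|\quad\text{almost everywhere}.$$

Taking norms and using $\inf_D\|v-Tv\|>0$ proves the claim. □

The next lemma reproduces this model inside an arbitrary continuous coupling that violates Definition 3.1. Averaging takes the place of differentiation. Combining several violations on disjoint sets is analogous to the convexity argument in [10].

**Lemma 3.4.** *Suppose that $K$ maps each set $\{u\in E:\|u(\cdot)\|\le a1_\Delta\}$, with $a>0$ and $\mu(\Delta)<\infty$, onto a relatively compact set. If $f$ is not triangularly accretive on $\Omega_0$, then (1.3) fails to be approximately solvable for some admissible $B$.*

*Proof.* For $r\in\mathbf R^m$ and $h\in X$, write $r\cdot h=(r_1h_1,\dots,r_mh_m)$. Let $\mathbf 1=(1,\dots,1)$.

**Step 1. A finite family of violations.** For each nonempty $S\subset\{1,\dots,m\}$, choose a countable dense subset $\mathcal P_S$ of the pairs $(x,y)\in X^2$ that agree outside $S$. To such a pair associate the compact set
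$$Q=\{y+r\cdot(x-y):r\in[-3,3]^m\}.$$
The mapping $\omega\mapsto f(\omega,\cdot)|_Q$ is measurable into the separable space $C(Q;X)$. Let $\mathcal G(x,y)$ be its essential range on $\Omega_0$. Thus $g\in\mathcal G(x,y)$ means that

$$\mu\{\omega\in\Omega_0:\sup\nolimits_Q\|f(\omega,\cdot)-g\|<\eta\}>0\quad\text{for all }\eta>0.\tag{3.3}$$

For almost every $\omega\in\Omega_0$, we have $f(\omega,\cdot)|_Q\in\mathcal G(x,y)$. Define

$$\mathcal W_S=\{([x_i-y_i,\ g_i(x)-g_i(y)])_{i\in S}:\ (x,y)\in\mathcal P_S,\ g\in\mathcal G(x,y)\}.$$

Suppose that, for every $S$, the convex hull of $\mathcal W_S$ misses the open negative orthant. Separation gives a nonzero $d^S\ge0$ whose scalar product with each element of $\mathcal W_S$ is nonnegative. By upper semicontinuity, for almost every $\omega\in\Omega_0$,
$$\sum_{i\in S}d_i^S[x_i-y_i,\ f_i(\omega,x)-f_i(\omega,y)]\ge0$$
for all pairs that agree outside $S$. Start with $S=\{1,\dots,m\}$, let $I_1$ be the support of $d^S$, remove $I_1$ from $S$, and repeat. This yields (3.1), contrary to the hypothesis.

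Hence there are a set $S$, finitely many pairs $(x^k,y^k)\in\mathcal P_S$, functions $g^k\in\mathcal G(x^k,y^k)$, and numbers $\lambda_k>0$ with sum one, such that

$$\sum_k\lambda_k\langle g_i^k(x^k)-g_i^k(y^k),j_i^k\rangle<0\qquad(i\in S).\tag{3.4}$$

Here $h^k=x^k-y^k$ and $j_i^k\in J_p(h_i^k)$. In particular, $a_i:=\sum_k\lambda_k\|h_i^k\|^p>0$ for $i\in S$.

**Step 2. Averaging.** Let $U$ be uniform on $[0,1]$. Let $\xi$ be an independent random vector with a smooth density supported in $[-1,1]^m$. For $\theta\in(0,1)$, the vector $r=U\mathbf 1+\theta\xi$ has a smooth density supported in $[-1,2]^m$. Let $\epsilon$ be an independent fair sign. For $t\in(-1,1)^S$, extended by zero outside $S$, define

$$\Gamma_i(t)=a_i^{-1}\sum_k\lambda_k\,\mathbf E\big[\epsilon\,\langle g_i^k(y^k+(r+\epsilon t)\cdot h^k),j_i^k\rangle\big],\qquad i\in S.$$

The mapping $\Gamma$ is smooth by convolution, and it is odd. Put $N=\Gamma'(0)$. For every continuous $\phi$,

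$$\frac d{d\lambda}\Big|_{\lambda=0}\mathbf E\,\phi(r+\lambda\mathbf 1)=\mathbf E[\phi(\mathbf 1+\theta\xi)-\phi(\theta\xi)].$$

Since $h^k$ vanishes outside $S$, the $i$-th row sum of $N$ therefore tends, as $\theta\downarrow0$, to $a_i^{-1}$ times the left side of (3.4). Fix $\theta$ so that all row sums are negative, and take $R,\rho,c_0,\beta_i$ from Lemma 3.3.

Choose $\delta\in(0,1/\rho)$ so small that

$$\sum_{i\in R}|\Gamma_i(t)-(Nt)_i|\le c_0\delta/6\quad\text{if }\max_i|t_i|\le\delta\rho.\tag{3.5}$$

Put $\beta_i^\delta(t)=\delta\beta_i(t/\delta)$. These operators are $m$-accretive, and they satisfy the inequality of Lemma 3.3 with the constant $c_0\delta$.

**Step 3. Construction of $B$.** Choose $\eta>0$ with $\eta\sum_{i\in R}a_i^{-1}\max_k\|j_i^k\|\le c_0\delta/6$. We use the maximum norm on $X$. By (3.3) and nonatomicity, there are $\kappa>0$ and disjoint sets $\Delta_k\subset\Omega_0$ such that $\mu(\Delta_k)=\kappa\lambda_k$ and, for $\omega\in\Delta_k$, the function $f(\omega,\cdot)$ is uniformly within $\eta$ of $g^k$ on the corresponding compact set.

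Give $\Delta=\bigcup_k\Delta_k$ the probability $\mu/\kappa$, and regard $k$ as a random variable on $\Delta$. Each $\Delta_k$ is nonatomic. So we can choose on $\Delta$ a copy of $r$, a variable $s$ uniform on $[0,1]$, and fair signs $\epsilon_1,\epsilon_2,\dots$, such that all these variables and $k$ are independent.

Let $b=y^k+r\cdot h^k$ on $\Delta$, and $b=0$ elsewhere. For an integer $n$ to be fixed below and for $i\in R$, define $V_i:Y\to E_i$ and $P_i:E_i\to Y$ by

$$V_it=1_\Delta\,\epsilon_n\,t(s)\,h_i^k,\qquad P_iz=a_i^{-1}\,\mathbf E[\epsilon_n\langle z,j_i^k\rangle\mid s].$$

Independence and the conditional Hölder inequality give

$$P_iV_i=I,\qquad\|V_i\|=(\kappa a_i)^{1/p},\qquad\|P_i\|\le(\kappa a_i)^{-1/p}.$$

For $i\in R$, let $B_i$ be obtained from $b_i,V_i,P_i,\beta_i^\delta$ by Lemma 2.6. For $i\notin R$, let $D(B_i)=\{b_i\}$ and $B_ib_i=E_i$. Then $B$ is admissible. Every $u\in\prod_iD(B_i)$ vanishes outside $\Delta$, and on $\Delta$ it has the form

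$$u=y^k+(r+\epsilon_nt(s))\cdot h^k,\qquad|t_i|\le\delta\rho,\qquad t_i=0\ \ (i\notin R).\tag{3.6}$$

**Step 4. The residual.** For each fixed $z\in E_i$, we have $P_iz\to0$ as $n\to\infty$. To see this, replace $\langle z,j_i^k\rangle$ by its conditional expectation given $s,\epsilon_1,\epsilon_2,\dots$. Then approximate that function in $L_p$ by functions of $s$ and finitely many signs, for which the expression vanishes when $n$ is large.

The operators $P_i$ are bounded uniformly in $n$, so the convergence is uniform on compact sets. The functions (3.6) are supported in $\Delta$ and uniformly bounded, independently of $n$. We can therefore fix $n$ so that

$$\sum_{i\in R}\|P_iK_i(u)\|\le c_0\delta/6\quad\text{for all }u\in\prod_iD(B_i).\tag{3.7}$$

For $u$ as in (3.6), independence gives $P_i(1_\Delta g_i^k(u))=\Gamma_i(t(\cdot))$. The choice of $\eta$, together with (3.5) and (3.7), now yields

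$$\sum_{i\in R}\|P_iF_i(u)-(Nt)_i\|\le c_0\delta/2.$$

If $z_i\in B_iu_i$, then $P_iz_i\in\beta_i^\delta t_i$ for $i\in R$. Consequently,

$$\sum_{i\in R}\|P_i\|\,\|z_i+F_i(u)\|\ge\sum_{i\in R}\|P_iz_i+(Nt)_i\|-c_0\delta/2\ge c_0\delta/2.$$

Thus (1.3) is not approximately solvable. □

**Theorem 3.5.** *Let $\mu$ be nonatomic, and let $K$ map bounded sets onto relatively compact sets. The following statements are equivalent:*

(a) *the system (1.3) is approximately solvable for every admissible $B$;*

(b) *the system (3.2) has a solution for every admissible $B$ and every $\varepsilon>0$;*

(c) *$f$ is triangularly accretive on $\Omega$.*

*If $K=0$ and the $X_i$ are uniformly convex, they are also equivalent to:*

(d) *the system (1.3) has a solution for every admissible $B$.*

*Proof.* Lemma 3.2 gives (c)⇒(b), and (c)⇒(d) under the additional hypotheses. The implication (b)⇒(a) holds because the domains are bounded, and (d)⇒(a) is immediate. Lemma 3.4 gives (a)⇒(c). □

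We now turn to measures with atoms. For real $a,b,c$, let $\operatorname{med}(a,b,c)$ be the middle value, and let $m_p(a,b,c)$ be the unique minimizer of
$$t\mapsto|t-a|^p+|t-b|^p+|t-c|^p.$$
Both operations are continuous and nondecreasing in each variable. Both commute with every affine mapping of $\mathbf R$. We apply them to vectors and functions pointwise. A set is called *stable* under an operation if that operation maps triples of its elements into the set.

The following lemma is a form of the finite-dimensional result of Davis and Enflo [12].

**Lemma 3.6.** *Let $p\ne2$. Every closed convex $m_p$-stable set $C\subset\mathbf R^n$ is stable under medians.*

*Proof.* First, an $m_p$-stable hyperplane involves at most two coordinates. Otherwise, translate it to $\sum_ic_ix_i=1$, where, say, $c_1c_2c_3\ne0$. Applying $m_p$ to the points $e_1/c_1,e_2/c_2,e_3/c_3$ of this hyperplane gives $3m_p(1,0,0)=1$. But
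$$m_p(1,0,0)=\big(1+2^{1/(p-1)}\big)^{-1}\ne1/3.$$
The same conclusion holds for an $m_p$-stable closed half-space. Indeed, reflection in a boundary point shows that the opposite half-space is stable, and hence so is the boundary.

We may assume that $0$ is a relative interior point of $C$. By homogeneity, $L=\operatorname{span}C$ is $m_p$-stable. Choose a maximal set $I$ of coordinates that are linearly independent on $L$. For $j\notin I$, the projection of $L$ to the coordinates $I\cup\{j\}$ is an $m_p$-stable hyperplane. So on $L$, the coordinate $x_j$ is zero or a multiple of one coordinate in $I$. The projection $L\to\mathbf R^I$ is therefore a bijection which, together with its inverse, commutes with both operations. We may thus assume that $C$ has nonempty interior.

At a boundary point $x_0$ with a unique supporting hyperplane, the supporting half-space is $x_0+\overline{\bigcup_{\lambda>0}\lambda(C-x_0)}$. It is $m_p$-stable, so it involves at most two coordinates. After relabelling and rescaling coordinates, it reads $x_1\le\beta$ or $x_1\le x_2+\beta$. Both sets are stable under medians. Lemma 2.5 finishes the proof. □

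**Theorem 3.7.** *Let $p\ne2$, and let $C_0$ be the closure of the domain of an $m$-accretive operator in $L_p(\mu)$. Let $C$ be $C_0$, or the common fixed point set of a family of nonexpansive self-mappings of $C_0$. Then $C$ is convex and stable under medians. If $C$ is bounded, it is almost order bounded. In particular, it is then compact if $\mu$ is purely atomic.*

*Proof.* For $a,b,c\in C_0$, the function $u=m_p(a,b,c)$ is the unique minimizer in $L_p(\mu)$ of
$$\Phi(v)=\|v-a\|^p+\|v-b\|^p+\|v-c\|^p.$$
The resolvents $J_\lambda$ are nonexpansive and converge to the identity on $C_0$. Hence $\limsup_{\lambda\downarrow0}\Phi(J_\lambda u)\le\Phi(u)$. Since $\|\cdot\|^p$ is uniformly convex on bounded sets [20], it follows that $J_\lambda u\to u$, so $u\in C_0$. If a nonexpansive $T:C_0\to C_0$ fixes $a,b,c$, then $\Phi(Tu)\le\Phi(u)$, so $Tu=u$. The same arguments with two points give midpoints. Thus $C$ is closed, convex and $m_p$-stable.

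Let $\mathcal T$ be the smallest family of functions on $\mathbf R^3$ that contains the coordinate functions and is closed under convex combinations and $m_p$. Then $C$ is stable under each $\phi\in\mathcal T$. Each $\phi$ is nondecreasing and commutes with affine mappings of $\mathbf R$, so it is nonexpansive for the maximum norm.

Let $Z$ be a finite $\varepsilon$-net of $[0,1]^3$ in that norm. Apply Lemma 3.6 to the closure of $\{\phi|_Z:\phi\in\mathcal T\}$ in $\mathbf R^Z$. We obtain $\phi\in\mathcal T$ within $\varepsilon$ of the median on $Z$, and hence within $3\varepsilon$ on $[0,1]^3$. By affine invariance,

$$|\phi(a,b,c)-\operatorname{med}(a,b,c)|\le3\varepsilon\big(\max\{a,b,c\}-\min\{a,b,c\}\big)$$

on $\mathbf R^3$. Since $C$ is closed, it is stable under medians.

Medians give a familiar Helly property (cf. [15]): if any two of the order intervals $O_1,\dots,O_N$ have a common point in $C$, then all of them do. Indeed, for $N\ge3$, use induction to choose $y_l\in C\cap\bigcap_{n\ne l}O_n$ for $l=1,2,3$. Each $O_n$ contains at least two of these points, and therefore contains their median.

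Suppose now that $C$ is bounded but not almost order bounded. Take $\delta$, $u^n$ and $\Delta_n$ from Lemma 2.7, with $N\ge3$. Put

$$O_n=\Big\{v:\ |v-\tfrac12u^n|\le\tfrac12\max_{k\ne n}|u^k|\Big\}.$$

For $k\neq n$, the point $(u^n+u^k)/2$ lies in $C\cap O_n\cap O_k$. Hence some $y\in C$ lies in every $O_n$. Then $\|y1_{\Delta_n}\|\ge\delta/2-\delta/4$ for every $n$, so $\|y\|\ge N^{1/p}\delta/4$. For large $N$ this contradicts boundedness. □

**Theorem 3.8.** *Let $p\ne2$ and $X_1=\dots=X_m=\mathbf R$, and let $\mu$ be any $\sigma$-finite measure. Suppose that $K$ maps products of almost order bounded sets onto relatively compact sets. Then statements* (a) *and* (b) *of Theorem 3.5 are each equivalent to triangular accretivity of $f$ on the nonatomic part $\Omega_0$.*

*Proof.* Again (b) implies (a), and (a) implies the stated condition by Lemma 3.4. Conversely, assume the condition, and write

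$$F=N_{1_{\Omega_0}f}+K',\qquad K'=K+N_{1_{\Omega\setminus\Omega_0}f}.$$

The mapping $1_{\Omega_0}f$ is triangularly accretive on $\Omega$. For admissible $B$, Theorem 3.7 shows that $C=\prod_i\overline{D(B_i)}$ is a product of convex, almost order bounded sets. Its restriction to the atoms is relatively compact, so $K'(C)$ is relatively compact. Lemma 3.2 gives (b). □

**Corollary 3.9.** *Let $p\ne2$, and let $B_1,\dots,B_m$ be $m$-accretive operators with bounded domains in $\ell_p$. Then (1.3) has a solution for every continuous $F:\prod_i\overline{D(B_i)}\to(\ell_p)^m$.*

*Proof.* By Theorem 3.7, the domain of $F$ is compact and convex. Apply Schauder's theorem to $u\mapsto\big(J_1^{B_i}(u_i-F_i(u))\big)_i$. □

*Remark* 3.10. The results relate to earlier work as follows.

(i) The conditions in [1, 2] are sufficient conditions for convergence to a solution whose existence is assumed. Theorems 3.5 and 3.8 give necessary and sufficient conditions for existence, approximate or exact as stated there. They apply to each individual coupling of the stated form, with any number of equations.

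(ii) For $p=2$, Hilbert spaces $X_i$ and one block, (3.1) is the non-strict form of Rosen's condition [5]. Its sufficiency is classical in substance; the content of Theorem 3.5 is necessity.

(iii) Corollary 3.9 is false for $p=2$. Take $m=1$, the normal cone of the unit ball, and $F=I-T$, with $T$ from Lemma 2.3. It is also false in $L_p[0,1]$, by Theorem 3.5.

(iv) Admissible operators may have different domains. We do not classify arbitrary nonlocal couplings over nonatomic measures.

## 4. Some Applications

**4.1. Application to the GSVI.** We can now replace (1.2) by an exact condition.

**Theorem 4.1.** *Let $\zeta_1,\zeta_2>0$.*

(i) *Let $X$ be separable, uniformly convex and smooth, and let $E=L_p([0,1];X)$. Let $A_i$ be the superposition operator of a continuous mapping $a_i:X\to X$ of at most linear growth, and put $g_i=I-\zeta_ia_i$. Then (1.1) has a solution for all admissible $(B_1,B_2)$ if and only if $g_1$ or $g_2$ is constant, or there is $d>0$ such that*

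$$\langle g_1y-g_1y',J_p(x-x')\rangle+d\langle g_2x-g_2x',J_p(y-y')\rangle\le\|x-x'\|^p+d\|y-y'\|^p\tag{4.1}$$

*for all $x,x',y,y'\in X$. Otherwise, (1.1) is not even approximately solvable for some admissible pair.*

(ii) *If $E=\ell_p$ with $p\ne2$, then (1.1) has a solution for all admissible $(B_1,B_2)$ and all continuous $A_1,A_2$.*

*Proof.* Apply Theorem 3.5 to $f(x,y)=(x-g_1y,\ y-g_2x)$ and the operators $\zeta_iB_i$. A partition into two blocks works exactly when one $g_i$ is constant. The partition with one block gives (4.1). Part (ii) is a case of Corollary 3.9. □

For example, take $X=\mathbf R$, $g_1=-kI$ and $g_2=kI$, with $k>0$. The Lipschitz estimate for $G$ gives nonexpansivity only for $k\le1$. The weight pairs satisfying (3.1) form a convex cone, and the substitution $(x,y)\mapsto(y,-x)$ interchanges the two weights. So we may take $d=1$, and (4.1) becomes

$$k\,\alpha_p\le1,\qquad\alpha_p=\max_{0\le t\le1}\frac{|t^{p-1}-t|}{1+t^p}.$$

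The constant $\alpha_p$ also occurs in the study of the numerical index of $L_p$ [22]. In $L_4[0,1]$, this GSVI is solvable for all admissible pairs exactly when $k\le2\sqrt2$. In $L_2[0,1]$ and in $\ell_4$, it is solvable for all admissible pairs and every $k$.

**4.2. Application to linear couplings.** For a real $m\times m$ matrix $M$, consider

$$0\in B_iu_i+\sum_jM_{ij}u_j,\qquad i=1,\dots,m.\tag{4.2}$$

Let $\widehat M$ have diagonal entries $M_{ii}$ and off-diagonal entries $-|M_{ij}|$.

**Theorem 4.2.** *The system (4.2) has a solution for all admissible $B$ in every separable uniformly convex Banach space if and only if all eigenvalues of $\widehat M$ have nonnegative real part. If this condition fails, then for every sufficiently large $p$ there is an admissible $B$ in $L_p[0,1]$ for which (4.2) is not approximately solvable.*

*Proof.* Permute $M$ to block triangular form with irreducible diagonal blocks. By the Perron–Frobenius theorem, each corresponding block $H$ of $\widehat M$ has a real eigenvalue $\lambda$ of least real part, with positive right and left eigenvectors $w$ and $v$.

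Suppose that $\lambda\ge0$ for every block, and put $D=\operatorname{diag}(d_i)$ with $d_i=v_i/w_i$. The symmetric matrix $DH+H^{T}D$ has nonpositive off-diagonal entries and maps $w$ to $2\lambda v\ge0$. It is therefore positive semidefinite. For the bracket with $p=2$, summing over the block gives

$$\sum_id_i\Big[x_i,\sum_jM_{ij}x_j\Big]\ge\sum_{i,j}d_iH_{ij}\|x_i\|\|x_j\|\ge0.$$

Lemma 3.2, with $\mu$ a point mass, gives a solution.

Suppose instead that $\lambda<0$ for a block with index set $S$. For $k\in S$, define $x^k\in\mathbf R^m$, supported in $S$, by $x_k^k=w_k$ and $x_j^k=-\theta\operatorname{sgn}(M_{kj})w_j$ for $j\in S\setminus\{k\}$. Fix $\theta\in(0,1)$ so close to one that $(Mx^k)_k<0$ for all $k\in S$. For every large $p$,

$$\sum_{k\in S}[x_i^k,(Mx^k)_i]=w_i^{p-1}\big((Mx^i)_i+O(\theta^{p-1})\big)<0\qquad(i\in S).$$

This contradicts (3.1), applied to the pairs $(x^k,0)$ and the first block $I_l$ that meets $S$. Theorem 3.5 gives the required $B$. □

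**4.3. Application to common fixed point problems.** The compactness theorem also applies to the pseudocontractive constraints considered in [1].

**Theorem 4.3.** *Let $p\ne2$, and let $C$ be the closure of the domain of an $m$-accretive operator in $\ell_p$; the case $C=\ell_p$ is included. If the common fixed point set of a family of continuous pseudocontractive self-mappings of $C$ is bounded, then it is compact.*

*Proof.* By Theorem 3.7, $C$ is convex. For a continuous pseudocontraction $S:C\to C$, the mapping $(2I-S)^{-1}$ is a nonexpansive self-mapping of $C$ with the same fixed points as $S$; see [23, Theorem 6] and the proof of [1, Theorem 3.3]. Apply Theorem 3.7 to these mappings. □
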